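\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ch}{\mathit{children}}
\newcommand{\pa}{\mathit{parents}}
\newcommand{\lv}{\mathit{leaves}}
\newcommand{\priv}{\mathit{private}}
\newcommand{\up}{\mathit{up}}
\newcommand{\supp}{\mathit{supp}}
\newcommand{\Sub}{\mathit{Sub}}

\begin{document}
\title{Reconstructing Hierarchically-Structured Concepts From Recognition
Behavior: Two Thresholds for Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lynch and Mallmann-Trenn showed how a layered spiking network can recognize
a hierarchy of concepts in which a fraction $r$ of a concept's children
suffices for recognition, and a fraction $o$ may be shared with other
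concepts. We ask whether an observer who chooses the inputs and watches only
the top layer can recover the hierarchy. Up to rounding, the answer changes
at two points. If $o<\min(r,1-r)$, then $O(n^3)$ experiments recover any
hierarchy with $n$ leaves, at any depth. If $\min(r,1-r)<o<\max(r,1-r)$, the
behavior still determines the hierarchy, but $2^{n^{\Omega(1)}}$ experiments
are needed to find it. If $o>\max(r,1-r)$, different hierarchies can behave
identically. We locate both thresholds exactly. The classification holds for
feed-forward networks and, when $r>1/2$, for feedback of any strength.
\end{abstract}

\tableofcontents

\section{Introduction}

Lynch and Mallmann-Trenn~\cite{LM21,LM23} model structured knowledge as a
hierarchy of concepts embedded in a layered neural network. Each non-leaf
concept has $k$ children, and is recognized when at least $rk$ of them are.
The second paper adds feedback edges and \emph{limited overlap}: up to $ok$
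children of each concept may have other parents. In these papers, and in
later work on fault-tolerant representations~\cite{L24}, one starts with a
hierarchy and obtains a network that recognizes it.

Here we go in the opposite direction. Given such a network, we may present
any inputs we like and record when the top-level neurons fire. \emph{How much
overlap can a hierarchy have and still be recoverable from these
observations?} We find that there are two answers, one for recovery in
principle and one for efficient recovery.

\paragraph{Motivation:}
A behavioral experiment reveals whether a subject recognizes an object from
some of its features. It does not directly reveal the parts into which the
subject divides the object, and it is natural to ask whether these can be
inferred. The question also arises in learning. The training schedules
of~\cite{LM23} show every intermediate concept separately, so they require a
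teacher who knows the whole hierarchy. A reconstruction algorithm produces
such a schedule from a teacher who can only recognize complete objects.

Without overlap, the problem is one of learning read-once formulas from
membership queries~\cite{AHK93}. The closest earlier result is the algorithm
of Bshouty, Hancock, Hellerstein and Karpinski~\cite{BHHK94} for read-once
threshold formulas; see also~\cite{GKS93,HGM94}. With unrestricted sharing,
threshold circuits are cryptographically hard to learn even with
queries~\cite{AK95}. Positive results that allow sharing use stronger access.
Angluin, Aspnes, Chen and Wu~\cite{AACW06} learn circuits of logarithmic depth
and constant fan-in by setting the values of internal wires. Daniely and
Granot~\cite{DG23} extract a class of three-layer ReLU networks in general
position from real-valued queries. Our algorithm uses only Boolean inputs and
outputs and works at any depth and fan-in. When $r=1/2$, nearly half of the
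inputs of every gate may be shared, each with any number of other gates. We
know of no earlier efficient algorithm, or identifiability result, for
hierarchies with limited overlap.

\paragraph{Paper contents:}
Sections~\ref{sec:data} and~\ref{sec:network} recall the models
of~\cite{LM23}. Section~\ref{sec:problem} defines the reconstruction problem
and states the classification. Sections~\ref{sec:small}, \ref{sec:middle}
and~\ref{sec:large} treat small, intermediate and large overlap.
Section~\ref{sec:conclusions} lists the questions we leave open, and
Appendix~\ref{app:example} gives a small example.

\paragraph{Contributions:}
Ignoring rounding, and the degenerate cases of pure AND and OR gates, the
results are:
\begin{enumerate}
\item A deterministic reconstruction algorithm using $O(n^3)$ experiments,
for $o<\min(r,1-r)$ (Section~\ref{sec:small}).
\item A proof that behavior determines the hierarchy for $o<\max(r,1-r)$
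(Section~\ref{sec:ident}).
\item An unconditional lower bound of $2^{n^{\Omega(1)}}$ experiments as soon
as one more shared child is allowed than in the first result, provided that
$r>1/2$ or there is no feedback (Section~\ref{sec:lower}).
\item Hierarchies in which a constant fraction of the leaves have no effect
on behavior, as soon as one more shared child is allowed than in the second
result (Section~\ref{sec:large}).
\end{enumerate}

\section{Data Model}
\label{sec:data}

\subsection{Preliminaries}

The parameters are the top level $L\ge1$ (called $\ell_{\max}$
in~\cite{LM23}), the number $k$ of children, the recognition fraction $r$,
the overlap fraction $o$, and the feedback strength $f\ge0$. We derive three
integers from them:
\begin{itemize}
\item $a=\lceil rk\rceil$, the number of supported children that makes a
concept supported,
\item $\bar a=k-a+1$, the number of unsupported children that makes it
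unsupported, and
\item $m=\lfloor ok\rfloor$, the number of children that it may share.
\end{itemize}
Throughout the paper we assume that $a\ge2$ and $\bar a\ge2$. Otherwise a
feed-forward network computes the OR or the AND of a concept's leaves,
however they are grouped. We write $X+x$ for $X\cup\{x\}$, $X-x$ for
$X\setminus\{x\}$, and $[k]$ for $\{1,\dots,k\}$.

\subsection{Concept Hierarchies}

A \emph{concept hierarchy} consists of disjoint finite sets $C_0,\dots,C_L$,
with $|C_L|=k$, and a $k$-element set $\ch(c)\subseteq C_{\ell-1}$ for each
$c\in C_\ell$, $\ell\ge1$. The elements of $C_0$ are the \emph{leaves}, and
$n=|C_0|$. We define $\pa(c)$ and descendants in the usual way, counting $c$
among its own descendants, and write $\lv(c)$ for the descendants of $c$ in
$C_0$. We assume that every concept descends from some top-level concept.

A concept is \emph{private} if it has exactly one parent, and \emph{shared}
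if it has more. Every hierarchy in this paper satisfies the
\emph{limited-overlap} property of~\cite{LM23}: each concept has at most $m$
shared children. We write $\priv(c)$ for the set of private children of $c$.
The functions $\ch$, $\priv$ and $\lv$ extend to sets of concepts by taking
unions.

\subsection{Support}

For $X\subseteq C_\ell$ with $\ell<L$, let
\[
\up(X)=\{v\in C_{\ell+1} : |\ch(v)\cap X|\ge a\}.
\]
The concepts \emph{supported} by $B\subseteq C_0$ are those in
$\supp_r(B)=\bigcup_{\ell=0}^{L}\up^\ell(B)$. For $X\subseteq C_\ell$, let
$\Phi_\ell(X)=\up^{L-\ell}(X)$ be the set of top-level concepts that $X$
supports. All of these maps are monotone.

Our first lemma says when private children control their parent. Their role
resembles that of the ``anchor'' features in separable matrix
factorization~\cite{AGKM12}.

\begin{lemma}
\label{lem:force}
Let $v\in C_\ell$, $\ell\ge1$, and $X\subseteq C_{\ell-1}$.
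\begin{enumerate}
\item If $m<\bar a$, then $|\priv(v)|\ge a$, so $\priv(v)\subseteq X$ implies
$v\in\up(X)$.
\item If $m<a$, then $\priv(v)\cap X=\emptyset$ implies $v\notin\up(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first case $|\priv(v)|\ge k-m\ge a$. In the second,
$|\ch(v)\cap X|\le m<a$.
\end{proof}

The three regimes of this paper correspond to having both, exactly one, or
neither of the hypotheses $m<\bar a$ and $m<a$.

\section{Network Model}
\label{sec:network}

\subsection{Network Operation}

We use the recognition network of~\cite[Section~6.1]{LM23}, and identify each
concept with the neuron that represents it. Edges from children to parents
have weight $1$, edges from parents to children have weight $f$, and the
firing threshold is $rk$. (For $(r_1,r_2,f)$-recognition, \cite{LM23} takes
$r=(r_1+r_2)/2$.) Feed-forward networks are the case $f=0$.

Suppose that the non-input neurons start silent and that $B\subseteq C_0$ is
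presented at all times $t\ge0$. By~\cite[Lemma~6.4]{LM23}, the set $S(t)$ of
concepts that fire at time $t$ is given by $S(0)=B$ and
\[
S(t)=S(t-1)\cup\{c\notin C_0 :
|\ch(c)\cap S(t-1)|+f\,|\pa(c)\cap S(t-1)|\ge rk\}.
\]
In particular, feedback never changes the firing of a leaf.

\subsection{Limits on the Effect of Feedback}

The first wave of firing travels upward before any feedback can reach it.

\begin{lemma}
\label{lem:wave}
For $0\le t\le L$, the set $S(t)$ contains no concept of level greater than
$t$, and $S(t)\cap C_t=\up^t(B)$.
\end{lemma}

\begin{proof}
We use induction on $t$; the case $t=0$ is immediate. For $t\ge1$, a concept
of level greater than $t$ has no neighbor in $S(t-1)$. A concept of level $t$
has no parent in $S(t-1)$, so it enters $S(t)$ exactly if it has at least $a$
children in $\up^{t-1}(B)$.
\end{proof}

Also, feedback inside a tree does not help the root. This is essentially
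Lemma~2.9 of~\cite{LM23}, except that we allow the leaves to be shared.

\begin{lemma}
\label{lem:tree}
Let $c\notin C_0$ be a concept whose non-leaf descendants other than $c$ are
all private. If $c\in S(t)$ and no parent of $c$ is in $S(t-1)$, then
$c\in\supp_r(B)$.
\end{lemma}

\begin{proof}
We use induction on the level of $c$. We may take $t$ to be the first time
that $c$ fires. Then at least $a$ children of $c$ are in $S(t-1)$. If they are
leaves, they are in $B$. Otherwise their only parent is $c$, which is not in
$S(t-2)$, so they are supported by the inductive hypothesis.
\end{proof}

\section{Problem Statement}
\label{sec:problem}

The observer knows the parameters and the sets $C_0$ and $C_L$. It knows
nothing about the intermediate concepts, not even their number.

\begin{definition}
{\bf Experiment:}
In an \emph{experiment}, the observer chooses $B\subseteq C_0$. The
\emph{response} gives, for each $c\in C_L$, the least $t$ with $c\in S(t)$,
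or $\infty$ if there is none.
\end{definition}

\begin{definition}
{\bf Reconstruction problem:}
An algorithm \emph{reconstructs} a hierarchy if, after adaptively chosen
experiments, it outputs that hierarchy. Two hierarchies count as the same if
they differ only in the names of the concepts at levels $1,\dots,L-1$.
\end{definition}

By Lemma~\ref{lem:wave}, the top-level concepts that fire at time $L$ are
those in $\Phi_0(B)$. Our positive results use only this part of the
response. Our negative results allow the observer all of it.

\begin{theorem}
\label{th:main}
Assume that $a,\bar a\ge2$.
\begin{enumerate}
\item If $m<\min(a,\bar a)$, then a deterministic polynomial-time algorithm
reconstructs every hierarchy with $O(n^3)$ experiments. The implied constant
is absolute.
\item If $\min(a,\bar a)\le m<\max(a,\bar a)$, then every hierarchy can be
reconstructed with $2^n$ experiments. If also $r>1/2$ or $f=0$, then there is
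$\delta=\delta(k,a)>0$ such that, for every large $L$ and some $n\ge k^L$, any
randomized algorithm that reconstructs each $n$-leaf hierarchy with
probability at least $1/2$ needs $2^{n^\delta}$ experiments in the worst case.
\item If $m\ge\max(a,\bar a)$, then for every $L\ge2^k+2$ there are two
different hierarchies that give the same response to every experiment.
\end{enumerate}
\end{theorem}

For example, take $k=4$ and $r=3/4$, as in the restaurant menu
of~\cite{LM23}. Then $a=3$ and $\bar a=2$, and the overlap bounds $o=1/4$,
$1/2$ and $3/4$ fall under Parts 1, 2 and 3, respectively.

\section{A Reconstruction Algorithm for Small Overlap}
\label{sec:small}

In this section we assume $m<\min(a,\bar a)$ and prove Part 1.

One would like to recover the levels in order, from the bottom up. The
difficulty is that a concept affects the response only when the rest of the
hierarchy is balanced at its thresholds, and arranging this requires
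knowledge of the higher levels. We therefore build all the levels together.
Each question is asked twice, once with all undiscovered concepts of a level
switched off and once with all of them switched on. If the answers agree,
those concepts do not matter for the question. If they differ, we have found
a setting in which an undiscovered concept can be studied.

Fix a top-level concept $c^*$. For $X\subseteq C_\ell$, let $F_\ell(X)=1$ if
$c^*\in\Phi_\ell(X)$, and $F_\ell(X)=0$ otherwise. One experiment gives one
value of $F_0$.

\subsection{Showing and Hiding Concepts}

The first identity below corresponds to~\cite[Theorem~5.4]{LM23} and the
remark following it. The second is its dual. It lets us switch on concepts
that we have not yet discovered.

\begin{lemma}
\label{lem:show}
For every $A\subseteq C_\ell$,
\[
F_\ell(A)=F_0(\lv(A))
\qquad\text{and}\qquad
F_\ell(C_\ell\setminus A)=F_0(C_0\setminus\lv(A)).
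\]
\end{lemma}

\begin{proof}
This is trivial for $\ell=0$. For $\ell\ge1$, the set $\ch(A)$ contains every
private child of a member of $A$, and no private child of any other concept.
By Lemma~\ref{lem:force}, $\up(\ch(A))=A$ and
$\up(C_{\ell-1}\setminus\ch(A))=C_\ell\setminus A$. The result follows by
induction on $\ell$.
\end{proof}

\subsection{Minimal Supporting Sets}
\label{sec:minimal}

We now show how to find the children of one concept. As in work on read-once
formulas~\cite{AHK93,BHHK94}, we examine the inputs near a minimal true set.
Overlap causes two complications. One element of the set may serve several
parents, and shared elements may bring an unsupported concept to within one
child of its threshold.

Fix $\ell\ge1$, and write $F=F_{\ell-1}$, so that $F(X)=F_\ell(\up(X))$. Let
$T\subseteq C_{\ell-1}$ be minimal under inclusion subject to $F(T)=1$. Let
$O=\up(T)$, and for $u\in C_\ell$ let $T_u=T\cap\ch(u)$.

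\begin{lemma}
\label{lem:minimal}
Every element of $T$ has a parent in $O$. Every $u\in O$ has a private child
in $T$, and satisfies $|T_u|=a$ and $F_\ell(O-u)=0$.
\end{lemma}

\begin{proof}
An element with no parent in $O$ could be removed without changing $\up(T)$.
Each $u\in O$ has a private child $x\in T$ by Lemma~\ref{lem:force}. Removing
$x$ affects no concept of $C_\ell$ other than $u$, and makes $F$ zero. So
$\up(T-x)=O-u$, which gives the remaining claims.
\end{proof}

Call $v\in C_\ell\setminus O$ \emph{primed} if $|T_v|=a-1$. By
Lemma~\ref{lem:minimal}, the elements of $T_v$ are then shared. Since
$m\le a-1$, they are all the shared children of $v$. Thus
$\ch(v)\setminus T=\priv(v)$, and this set has exactly $\bar a$ elements. Call
$y\in C_{\ell-1}\setminus T$ \emph{spurious} if it is a child of a primed
concept. A spurious element has just one parent, which is not in $O$.

The next lemma describes the effect of exchanging part of $T$ for one new
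element.

\begin{lemma}
\label{lem:exchange}
Let $X\subseteq T$ and $y\in C_{\ell-1}\setminus T$.
\begin{enumerate}
\item If $y$ is not spurious, then $F((T\setminus X)+y)=1$ exactly if every
$u\in O$ with $X\cap T_u\ne\emptyset$ satisfies $|X\cap T_u|=1$ and
$y\in\ch(u)$.
\item If $y$ is spurious with parent $v$, then
$\up((T\setminus X)+y)=\{u\in O+v : X\cap T_u=\emptyset\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first case $\up(T+y)=O$. By Lemma~\ref{lem:minimal}, $F_\ell$ is zero
on proper subsets of $O$. So the value is $1$ exactly if every $u\in O$ still
has $a$ children present, which is the stated condition because $|T_u|=a$. In
the second case $\up(T+y)=O+v$, and each member of $O+v$ has exactly $a$
children in $T+y$.
\end{proof}

For $x\in T$, define the set of \emph{substitutes}
\[
\Sub(x)=\{y\in C_{\ell-1}\setminus T : F(T-x+y)=1\}.
\]
Counting substitutes modulo $\bar a$ detects the elements that serve several
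parents.

\begin{lemma}
\label{lem:mod}
An element $x\in T$ has exactly one parent in $O$ if and only if
$|\Sub(x)|\equiv-1\pmod{\bar a}$.
\end{lemma}

\begin{proof}
By Part 2 of Lemma~\ref{lem:exchange}, whether a spurious $y$ is in $\Sub(x)$
depends only on its parent. So the number of spurious substitutes is a
multiple of $\bar a$. By Part 1, the other substitutes are the elements
outside $T$ that are children of all the parents of $x$ in $O$. If there is
one such parent, they number $k-a=\bar a-1$. If there are several, then these
elements and $x$ itself are shared children of a single concept, so they
number at most $m-1\le\bar a-2$.
\end{proof}

It remains to separate true siblings of $x$ from spurious substitutes. For
$y\in\Sub(x)$, let
\[
D(x,y)=\{x\}\cup\{x'\in T-x : y\in\Sub(x')\text{ and }F(T-x-x'+y)=0\}.
\]
Fix an ordering of $T$. Say that $y$ \emph{passes for} $x$ if $D(x,y)-x$ is
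nonempty and its first element $x'$ satisfies $D(x',y)=D(x,y)$.

\begin{lemma}
\label{lem:pass}
Suppose that every element of $T$ has exactly one parent in $O$. Let $x\in T$,
and let $u$ be its parent in $O$. Then the substitutes that pass for $x$ are
exactly the elements of the nonempty set $\ch(u)\setminus T$, and each such
$y$ has $D(x,y)=T_u$.
\end{lemma}

\begin{proof}
The sets $T_{u'}$, $u'\in O$, partition $T$ into \emph{blocks} of size $a$. By
Lemma~\ref{lem:exchange}, the non-spurious substitutes for $x$ are the
$k-a\ge1$ elements of $\ch(u)\setminus T$. We consider the two kinds of
substitute in turn.

\begin{enumerate}
\item Let $y\in\ch(u)\setminus T$, and apply Part 1 of
Lemma~\ref{lem:exchange}. Every $x'\in T_u-x$ has $y\in\Sub(x')$ and
$F(T-x-x'+y)=0$. If $x'$ is in another block $T_{u'}$ and $y\in\Sub(x')$, then
$y\in\ch(u')$, so $F(T-x-x'+y)=1$. Hence $D(x,y)=T_u$. The same argument
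applies to every element of $T_u$, and $|T_u|\ge2$, so $y$ passes.

\item Let $y\in\Sub(x)$ be spurious, with parent $v$. Part 2 of
Lemma~\ref{lem:exchange} has two consequences. First, $y$ is not a substitute
for any $z\in T_v$, because $\up(T-z+y)$ is a proper subset of $O$. Second:
\begin{quote}
$(*)$ For $X\subseteq T\setminus T_v$, the value $F((T\setminus X)+y)$ depends
only on which blocks $X$ meets.
\end{quote}
Consider any $x'\in D(x,y)-x$. Both $x$ and $x'$ lie outside $T_v$. Since
$F(T-x+y)=1$ and $F(T-x-x'+y)=0$, they lie in different blocks, by $(*)$.
These two blocks contain $2a-2>a-1=|T_v|$ further elements, so one of them,
$z$, lies outside $T_v$. If $z$ is in the block of $x$, then $(*)$ gives
\[
F(T-z+y)=F(T-x-z+y)=1,\qquad F(T-x'-z+y)=0,
\]
so $z\in D(x',y)\setminus D(x,y)$. If $z$ is in the block of $x'$, then
symmetrically $z\in D(x,y)\setminus D(x',y)$. So $y$ does not pass.\qedhere
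\end{enumerate}
\end{proof}

\subsection{The Algorithm}

The algorithm maintains a set $K_\ell\subseteq C_\ell$ of \emph{known}
concepts at each level. Initially $K_0=C_0$ and the other sets are empty.
Write $U_\ell=C_\ell\setminus K_\ell$. Some known concepts are \emph{marked};
initially none is. There are two invariants:
\begin{enumerate}
\item The children of a known concept are known, and the algorithm has
recorded which they are.
\item Every marked concept is shared.
\end{enumerate}

For $A\subseteq K_\ell$, the algorithm can compute $\lv(A)$ and
$\lv(K_\ell\setminus A)$. By Lemma~\ref{lem:show}, two experiments therefore
give $F_\ell(A)$ and $F_\ell(A\cup U_\ell)$. We call this a \emph{test} of
$A$. We call $A$ a \emph{discrepancy at level} $\ell$ if the two values
differ, in which case they are $0$ and $1$, respectively. There is no
discrepancy at level $0$.

The procedure $\textsc{Explore}(\ell,A)$ is given a discrepancy $A$ at level
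$\ell\ge1$. It evaluates $F=F_{\ell-1}$ only on subsets of $K_{\ell-1}$, and
does so by testing them. If a tested set $X$ turns out to be a discrepancy,
the procedure abandons its work and passes control to
$\textsc{Explore}(\ell-1,X)$, which does not return to it. Otherwise it
carries out these steps:
\begin{enumerate}
\item Let $X_0$ be the set of unmarked concepts in $K_{\ell-1}$ that have no
parent in $K_\ell\setminus A$. Evaluate $F(X_0)$. Go through the elements of
$X_0$ once, deleting each one whose deletion leaves $F$ equal to $1$. Let $T$
be the remaining set.
\item For each $x\in T$, evaluate $F(T-x)$, and evaluate $F(T-x+y)$ for every
$y\in K_{\ell-1}\setminus T$, to obtain $\Sub(x)$. If some $x$ has
$|\Sub(x)|\not\equiv-1\pmod{\bar a}$, mark $x$ and stop.
\item Choose $x\in T$ with no parent in $K_\ell$. Find the set $P$ of
substitutes that pass for $x$, and choose $y\in P$. Add to $K_\ell$ a concept
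whose set of children is $P\cup D(x,y)$, and stop.
\end{enumerate}

Each call makes progress:

\begin{lemma}
\label{lem:explore}
$\textsc{Explore}(\ell,A)$ preserves the invariants. After
$O(|C_{\ell-1}|^2)$ tests, it finds a discrepancy at level $\ell-1$, marks an
unmarked concept, or adds a member of $U_\ell$ to $K_\ell$.
\end{lemma}

\begin{proof}
We follow the steps for as long as no discrepancy is found.

The set $X_0\cup U_{\ell-1}$ contains $\priv(A\cup U_\ell)$, because those
concepts are unmarked and have no parent in $K_\ell\setminus A$. By
Lemma~\ref{lem:force}, $F(X_0\cup U_{\ell-1})\ge F_\ell(A\cup U_\ell)=1$.
Since $X_0$ is not a discrepancy, $F(X_0)=1$. By monotonicity, Step 1 yields a
minimal set $T$ with $F(T)=1$, so Section~\ref{sec:minimal} applies.

In Step 2, $T-x$ is not a discrepancy, so $F((T-x)\cup U_{\ell-1})=0$. Hence
no member of $U_{\ell-1}$ is a substitute for $x$, and $\Sub(x)$ is computed
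correctly. An element marked in this step is shared, by
Lemmas~\ref{lem:minimal} and~\ref{lem:mod}. It was unmarked before, since it
lies in $X_0$.

If Step 3 is reached, every element of $T$ has exactly one parent in
$O=\up(T)$. The set $O$ is disjoint from $K_\ell\setminus A$, by the choice of
$X_0$. It is not contained in $A$, because $F_\ell(A)=0$. So $O$ contains a
member of $U_\ell$, which has a private child in $T$ by
Lemma~\ref{lem:minimal}. This shows that a suitable $x$ exists. For any
suitable $x$, its parent $u\in O$ is in $U_\ell$, and Lemma~\ref{lem:pass}
gives $\ch(u)=P\cup D(x,y)\subseteq K_{\ell-1}$.

Step 1 uses $O(|C_{\ell-1}|)$ tests and Step 2 uses $O(|C_{\ell-1}|^2)$. Step
3 uses at most $2|T|$ tests for each substitute of $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}, Part 1]
Take each top-level concept in turn as $c^*$, keeping the known concepts and
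the marks throughout. As long as $c^*\notin K_L$, the empty set is a
discrepancy at level $L$, and we run $\textsc{Explore}(L,\emptyset)$. If a
concept is added at level $L$, it is $c^*$, since Lemma~\ref{lem:minimal}
then gives $O=\{c^*\}$. Once every top-level concept is known, the first
invariant shows that the whole hierarchy has been recorded.

There is no discrepancy at level $0$, so by Lemma~\ref{lem:explore} each run
ends by marking or adding a concept. Every non-leaf concept has at least two
private children, so $|C_\ell|\le n/2^\ell$. Hence there are at most $2n$
markings and $n$ additions, and each run uses $O(\sum_\ell|C_\ell|^2)=O(n^2)$
experiments. The total is $O(n^3)$. The computation between experiments takes
polynomial time.
\end{proof}

\section{Reconstruction With Intermediate Overlap}
\label{sec:middle}

In this section we prove Part 2. Only one half of Lemma~\ref{lem:force} is now
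available.

\subsection{Upper Bound}
\label{sec:ident}

Assume that $m<\max(a,\bar a)$. We show that the map $\Phi_0$ determines the
hierarchy.

A concept is unsupported exactly if at least $\bar a$ of its children are
unsupported. So $B\mapsto C_L\setminus\Phi_0(C_0\setminus B)$ is the map
$\Phi_0$ of the same hierarchy with $a$ and $\bar a$ interchanged. We may
therefore assume, throughout this subsection, that $m<\bar a$. Then every
non-leaf concept has at least $a$ private children.

First, every concept matters in some context.

\begin{lemma}
\label{lem:matters}
For every $c\in C_\ell$, there is $A\subseteq C_\ell$ with $c\in A$ and
$\Phi_\ell(A-c)\ne\Phi_\ell(A)$.
\end{lemma}

\begin{proof}
We use downward induction on $\ell$. For $\ell=L$, take $A=\{c\}$. Otherwise,
let $v$ be a parent of $c$, and let $A'$ be the set given for $v$. Form $A$
from $c$, $a-1$ private children of $v$ other than $c$, and $a$ private
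children of each member of $A'-v$. A concept outside $A'$ has at most one
child in $A$, namely $c$. Since $a\ge2$, we get $\up(A)=A'$ and
$\up(A-c)=A'-v$.
\end{proof}

For $c,z\in C_\ell$, say that $z$ \emph{dominates} $c$ if
$\Phi_\ell(X+c)\subseteq\Phi_\ell(X+z)$ for every
$X\subseteq C_\ell\setminus\{c,z\}$. This is the desirability relation from
the theory of voting games~\cite{Is58}. Here it reveals the next level of the
hierarchy.

\begin{lemma}
\label{lem:dominate}
Let $c,z\in C_\ell$, where $\ell<L$. Then $z$ dominates $c$ if and only if $z$
is a child of every parent of $c$.
\end{lemma}

\begin{proof}
If $z$ is a child of every parent of $c$, then $\up(X+c)\subseteq\up(X+z)$ for
every $X\subseteq C_\ell\setminus\{c,z\}$, so $z$ dominates $c$.

Conversely, let $v$ be a parent of $c$ with $z\notin\ch(v)$, and let $A$ be the
set given for $v$ by Lemma~\ref{lem:matters}. For each $u\in A-v$, choose $a$
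children of $u$ other than $z$. If $z\notin\priv(u)$, choose them all private.
If $z\in\priv(u)$, choose at least $a-1$ of them private; this is possible
because $k\ge a+1$.

Let $X$ consist of the chosen concepts other than $c$. At most one member of
$X$ is shared, so at most one is a child of $v$. Add private children of $v$
other than $c$ until $X$ contains exactly $a-1$ children of $v$. Then
$c,z\notin X$ and $\up(X+c)\supseteq A$.

With at most one exception, every member of $X+z$ is a private child of a
member of $A$. Indeed, a shared concept was chosen only if $z$ is such a
private child. So no concept outside $A$ has two children in $X+z$, while $v$
has exactly $a-1$. Thus $\up(X+z)\subseteq A-v$, and
\[
\Phi_\ell(X+z)\subseteq\Phi_{\ell+1}(A-v)\subsetneq\Phi_{\ell+1}(A)
\subseteq\Phi_\ell(X+c).\qedhere
\]
\end{proof}

\begin{theorem}
\label{th:ident}
If $m<\max(a,\bar a)$, then every hierarchy can be reconstructed from
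$\Phi_0$, and hence with $2^n$ experiments.
\end{theorem}

\begin{proof}
Suppose that levels $0,\dots,\ell$ and the map $\Phi_\ell$ have been
determined, where $\ell<L$. By Lemma~\ref{lem:dominate}, a private concept in
$C_\ell$ is dominated by exactly the $k$ children of its parent. A shared
concept is dominated by at most $m<k$ concepts. Every concept in $C_{\ell+1}$
has a private child. So the distinct $k$-element sets of dominators
correspond one-to-one to the concepts in $C_{\ell+1}$, and are their sets of
children. This determines level $\ell+1$. It also determines $\Phi_{\ell+1}$,
because $\up(\priv(A))=A$ gives $\Phi_{\ell+1}(A)=\Phi_\ell(\priv(A))$. At the
last step, the value of $\Phi_L$ on a single reconstructed concept gives its
name in $C_L$.
\end{proof}

\subsection{Lower Bound}
\label{sec:lower}

Now assume that $\min(a,\bar a)\le m<\max(a,\bar a)$. Put
\[
b=\min(a,\bar a),\qquad q=k-b,\qquad g=\lfloor k/b\rfloor .
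\]
Since $b\le m<k-b+1$, we have $k\ge2b\ge4$. Hence $b\le q$ and $g\le q$. Also
$gb\ge k-b+1>q$. So we can fix a real number $\beta$ with
\[
1\le q/g<\beta<b .
\]
Given an input $B$, call a concept \emph{hot} if it is supported, in the case
$a<\bar a$, or unsupported, in the case $a>\bar a$. In both cases, a non-leaf
concept is hot exactly if at least $b$ of its children are hot.

The construction has a top-level concept with children
$u_1,\dots,u_{k-1},w$. Since $b\ge2$, the concept $w$ matters only when some
$u_i$ is hot. We arrange that $w$ is then almost certainly hot too, so that
experiments reveal nothing about it. To do this, we let $w$ compute an OR of
many secret sets of leaves below the $u_i$. In $h$ levels, an OR can reach
$g^h$ sets. If the $u_i$ were roots of trees, the hot concepts $h$ levels
down could have density $(b/k)^h$, and $g^h$ samples would be too few. We use
overlap to raise this density to about $(\beta/q)^h$.

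\subsubsection{Small sub-hierarchies with large supporting sets}

The following lemma uses the standard counting argument for lossless
expanders~\cite{HLW06}, applied only to sets that can be reached from the
root. Expansion is used in a similar way against adversarial walks
in~\cite{DMOZ23}.

\begin{lemma}
\label{lem:thin}
There is a constant $\kappa$ such that, for every $h\ge1$, there is a graph
with layers $V_0,\dots,V_h$ and the following properties.
\begin{enumerate}
\item $V_0$ consists of a single root, and every other vertex has a parent.
Each vertex in $V_d$, $d<h$, has $k$ children in $V_{d+1}$, at most $b$ of
them shared.
\item $q^h\le|V_h|\le(\kappa+h)q^h$.
\item If a set $H$ contains the root, and contains at least $b$ children of
each of its members outside $V_h$, then $|H\cap V_h|\ge\beta^h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\epsilon=b-\beta$, $s_0=1$ and $s_{d+1}=\lceil\beta s_d\rceil$. Then
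\[
\beta^d\le s_d\le\min\Bigl(b^d,\frac{\beta^{d+1}}{\beta-1}\Bigr)
\qquad\text{and}\qquad
\sum_{i<d}s_i\le\frac{s_d}{\beta-1}.
\]
Since $s_d/b^d\to0$, we can fix $d_0$ such that
$2^{b+k/(\beta-1)}(s_d/b^d)^\epsilon<1$ for all $d\ge d_0$.

We build the layers in order. Let $\mathcal A_0=\{V_0\}$. Once $V_{d+1}$ is
built, let $\mathcal A_{d+1}$ consist of all $s_{d+1}$-element subsets of the
sets $\ch(A)$, $A\in\mathcal A_d$. Then
$|\mathcal A_{d+1}|\le2^{ks_d}|\mathcal A_d|$, so
$|\mathcal A_d|\le2^{ks_d/(\beta-1)}$. We will choose $V_{d+1}$ so that
\begin{equation}
\label{eq:expand}
|\ch(A)|\ge(k-\epsilon)s_d\qquad\text{for every }A\in\mathcal A_d .
\end{equation}

For $d<d_0$, give every vertex of $V_d$ its own $k$ children. Then
\eqref{eq:expand} holds. For $d\ge d_0$, create $b$ disjoint pools, each of
$b^d$ new vertices. Give every vertex of $V_d$ its own $q$ children, and one
child from each pool, chosen uniformly and independently. Discard the pool
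vertices that are never chosen.

Fix $A\in\mathcal A_d$, and reveal the $bs_d$ choices of its members one at a
time. Each choice repeats an earlier one with conditional probability at most
$s_d/b^d$. If \eqref{eq:expand} fails for $A$, then more than $\epsilon s_d$
choices are repeats. This has probability at most
$2^{bs_d}(s_d/b^d)^{\epsilon s_d}$. Summing over $\mathcal A_d$ gives at most
\[
\bigl(2^{b+k/(\beta-1)}(s_d/b^d)^\epsilon\bigr)^{s_d}<1 .
\]
So some outcome satisfies \eqref{eq:expand}, and we fix it.

Property 1 holds by construction. For Property 2, we always have
$|V_{d+1}|\ge q|V_d|$. For $d\ge d_0$ we have
$|V_{d+1}|\le q|V_d|+b^{d+1}$, so $|V_d|/q^d$ grows by at most $1$ at each
such step. Thus $\kappa=k^{d_0}$ works.

For Property 3, we show by induction that $H$ contains a member of each
$\mathcal A_d$. This is clear for $d=0$. Suppose that $A\in\mathcal A_d$,
$A\subseteq H$ and $d<h$. At most $(k-b)s_d$ members of $\ch(A)$ lie outside
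$H$. By \eqref{eq:expand}, at least $(b-\epsilon)s_d=\beta s_d$ lie in $H$.
This number is an integer, so it is at least $s_{d+1}$. Finally,
$s_h\ge\beta^h$.
\end{proof}

\subsubsection{A random hierarchy}

Let $L=h+2$. All but one of the top-level concepts are roots of disjoint
complete $k$-ary trees. The remaining one, $c^*$, has children
$u_1,\dots,u_{k-1},w$, at level $h+1$.

The $u_i$ are the roots of disjoint copies of the graph of
Lemma~\ref{lem:thin}. Let $Y$ be the union of their last layers, which are at
level $1$, and let $N=|Y|$. Each member of $Y$ gets $k$ new leaves. We have
$g^h\le N\le k(\kappa+h)q^h$. So we can fix a partition of $Y$ into nonempty
parts $Y_\sigma$, $\sigma\in[g]^h$, each of size at most $2N/g^h$.

The concept $w$ is the root of a complete $k$-ary tree reaching down to level
$1$. A concept at depth $j$ in this tree has an address in $[k]^j$. Fix a map
$[k]\to[g]$ that takes each value at least $b$ times. Applying it to each
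coordinate of the address gives the \emph{type} of the concept, in $[g]^j$.
Each level $1$ concept in this tree gets $q$ new leaves.

Everything so far is deterministic, including $C_0$. Now, independently for
each $\sigma\in[g]^h$, choose a uniform $y_\sigma\in Y_\sigma$ and a uniform
$b$-element set $Z_\sigma\subseteq\ch(y_\sigma)$. Every concept of type
$\sigma$ takes $Z_\sigma$ as its remaining $b$ children.

Each concept has at most $b\le m$ shared children, so every outcome is a
valid hierarchy, with $k^L\le n\le k^{L+1}$. Different outcomes give different
hierarchies, because the fixed leaves of a concept of type $\sigma$ identify
that concept, and hence $Z_\sigma$.

Any fixed experiment has an almost certain response:

\begin{lemma}
\label{lem:default}
Assume that $r>1/2$ or $f=0$. Let $\gamma=\beta g/q>1$ and
\[
p=\exp\Bigl(-\frac{\gamma^h}{2^{k+1}k(\kappa+h)}\Bigr).
\]
For every $B\subseteq C_0$, there is a response $R(B)$ that the random
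hierarchy gives with probability at least $1-p$.
\end{lemma}

\begin{proof}
Fix $B$. The set $H$ of hot descendants of the $u_i$ does not depend on the
random choices. Neither does the behavior of the top-level concepts other
than $c^*$.

\smallskip\noindent\emph{Claim:}
If some $u_i$ is hot, then $w$ is hot with probability at least $1-p$.

\smallskip\noindent\emph{Proof of Claim:}
Suppose that $Z_\sigma\subseteq H$ for some $\sigma$. Then every concept of
type $\sigma$ is hot. Working upward, so is every concept whose type is a
prefix of $\sigma$, since at least $b$ of its children have the next longer
prefix as their type. In particular, $w$ is hot.

A hot member of $Y$ has at least $b$ hot children, so
$\Pr[Z_\sigma\subseteq H]\ge2^{-k}|H\cap Y_\sigma|/|Y_\sigma|$. These events
are independent, and $|H\cap Y|\ge\beta^h$ by Lemma~\ref{lem:thin}. So the
probability that none of them occurs is at most
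$\exp(-2^{-k}\beta^hg^h/(2N))\le p$.
\emph{End of proof of Claim.}
\smallskip

Suppose first that $f=0$. Then $c^*$ first fires at time $L$ if it is
supported, and otherwise never fires. If no $u_i$ is hot, then $c^*$ is not
hot, because $b\ge2$. If some $u_i$ is hot, then $w$ is hot with probability at
least $1-p$, and in that event $H$ determines whether $c^*$ is hot.

Now suppose that $r>1/2$ and $f$ is arbitrary. Then $a\ge\bar a$. As
$a\ne\bar a$ in this regime, ``hot'' means ``unsupported''. If no $u_i$ is hot,
then $c^*$ is supported, and it first fires at time $L$ by
Lemma~\ref{lem:wave}. Otherwise, $w$ is unsupported with probability at least
$1-p$. In that event, Lemma~\ref{lem:tree} shows that $w$ can fire only after
$c^*$ has fired. Apart from the edges between $w$ and $c^*$, the tree of $w$
meets the rest of the network only at leaves, whose firing is fixed. So $c^*$
first fires when it would if the non-leaf descendants of $w$ were deleted.
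That time does not depend on the random choices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}, Part 2]
The upper bound is Theorem~\ref{th:ident}. For the lower bound, consider an
algorithm that uses at most $Q$ experiments, and fix its random bits. Answer
each experiment $B$ with $R(B)$, stopping the algorithm if it exceeds $Q$
experiments. This defines a fixed list of experiments and at most one output.

By Lemma~\ref{lem:default}, the run on the random hierarchy is identical to
this run except with probability $Qp$. The random hierarchy equals any fixed
output with probability at most $1/\binom kb\le1/6$. So the algorithm succeeds
with probability at most $Qp+1/6$, and this remains true after averaging over
its random bits. Success probability $1/2$ therefore requires $Q\ge1/(3p)$.
Since $n\le k^{h+3}$, this exceeds $2^{n^\delta}$ for any fixed
$0<\delta<\log\gamma/\log k$ and all large $h$.
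\end{proof}

\section{Impossibility of Reconstruction With Large Overlap}
\label{sec:large}

Finally, let $s=\max(a,\bar a)$, and assume that $m\ge s$. A set of $s$ shared
children can now force a concept in either direction. We build a path along
which all the $s$-element subsets of one small set of leaves take turns. For
every input, one of them blocks the path. The idea is similar to that of
rotating coordinators in consensus protocols~\cite{BG89}.

Let $J=\binom ks$ and $L\ge J+2$. Take $k$ disjoint complete $k$-ary trees on
levels $1,\dots,L$. In one of them, fix a downward path $v_0,\dots,v_J$ from
the root. Let $Z$ be a set of $k$ leaves, and let $Z_1,\dots,Z_J$ be its
$s$-element subsets. Let $Y_i$ be the set of level $1$ concepts that descend
from $v_{i-1}$ but not from $v_i$. Each member of $Y_i$ has as its children
$Z_i$ and $k-s$ new leaves. Every other level $1$ concept gets $k$ new leaves.
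No concept has more than $s\le m$ shared children.

\begin{lemma}
\label{lem:invisible}
For every $f\ge0$, the response of this hierarchy to $B$ does not depend on
$B\cap\lv(v_J)$, or on how those leaves are grouped.
\end{lemma}

\begin{proof}
Only leaves are shared. By Lemmas~\ref{lem:wave} and~\ref{lem:tree}, a
top-level concept first fires at time $L$ if it is supported, and otherwise
never fires. So it is enough to consider whether $v_0$ is supported.

Since $|Z|=a+\bar a-1$, either at least $a$ members of $Z$ are in $B$, or at
least $\bar a$ are not. In the first case, some $Z_i$ contains $a$ members of
$B$. Then all of $Y_i$ is supported, and hence so are the $k-1\ge a$ children
of $v_{i-1}$ other than $v_i$. So $v_{i-1}$ is supported. In the second case,
some $Z_i$ contains $\bar a$ leaves outside $B$, and in the same way $v_{i-1}$
is unsupported.

Thus $B\cap Z$ determines an index $i$ and the status of $v_{i-1}$. The status
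of $v_0$ is a function of that of $v_{i-1}$ and those of the concepts in
$Y_1,\dots,Y_{i-1}$. None of these depends on the leaves of $v_J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}, Part 3]
Since $L\ge2^k+2\ge J+2$, the concept $v_J$ has level at least $2$. Exchange
two of its leaves that have different parents. This gives a different
hierarchy, which has the same responses by Lemma~\ref{lem:invisible}.
\end{proof}

The hidden part contains $k^{L-J}\ge n/k^{J+1}$ leaves. For fixed $k$, this is
a constant fraction of all the leaves.

\section{Conclusions}
\label{sec:conclusions}

Whether a network's behavior reveals its hierarchy depends on the control
that private children have over their parents. If they can switch a concept
both on and off, reconstruction takes polynomially many experiments. If they
can do just one of these, the hierarchy is determined but can be exponentially
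hard to find. If they can do neither, parts of the hierarchy can be
invisible. Several questions remain.

\paragraph{Feedback:}
The lower bound in Part 2 is not proved when $r\le1/2$ and $f>0$. Feedback may
then let a small input activate the graph of Lemma~\ref{lem:thin}, which could
help the observer. This case arises only when $o\ge r$. Also, when $f>0$, our
positive results use the firing at time $L$. We do not know the thresholds for
an observer who sees only which top-level concepts fire eventually.

\paragraph{Costs and other kinds of access:}
We have not tried to optimize the bound $O(n^3)$ or the exponent $\delta$. It
would also be interesting to know whether equivalence queries make the
intermediate regime efficiently learnable.

\paragraph{Imperfect networks:}
We have assumed that every neuron applies the same exact threshold. With the
approximate weights or stochastic firing of~\cite{LM23}, behavior near the
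threshold is not specified exactly, and the counting in Lemma~\ref{lem:mod}
would need a replacement.

\begin{thebibliography}{99}

\bibitem{AACW06}
D.~Angluin, J.~Aspnes, J.~Chen, and Y.~Wu.
Learning a circuit by injecting values. In \emph{STOC}, 2006.

\bibitem{AHK93}
D.~Angluin, L.~Hellerstein, and M.~Karpinski.
Learning read-once formulas with queries.
\emph{Journal of the ACM}, 40(1):185--210, 1993.

\bibitem{AK95}
D.~Angluin and M.~Kharitonov. When won't membership queries help?
\emph{Journal of Computer and System Sciences}, 50(2):336--355, 1995.

\bibitem{AGKM12}
S.~Arora, R.~Ge, R.~Kannan, and A.~Moitra.
Computing a nonnegative matrix factorization -- provably.
In \emph{STOC}, 2012.

\bibitem{BG89}
P.~Berman and J.~A. Garay. Asymptotically optimal distributed consensus.
In \emph{ICALP}, 1989.

\bibitem{BHHK94}
N.~H. Bshouty, T.~R. Hancock, L.~Hellerstein, and M.~Karpinski.
An algorithm to learn read-once threshold formulas, and transformations
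between learning models. \emph{Computational Complexity}, 4, 1994.

\bibitem{DG23}
A.~Daniely and E.~Granot. An exact poly-time membership-queries algorithm for
extracting a three-layer ReLU network. In \emph{ICLR}, 2023.
arXiv:2105.09673.

\bibitem{DMOZ23}
D.~Doron, D.~Moshkovitz, J.~Oh, and D.~Zuckerman.
Almost Chor--Goldreich sources and adversarial random walks.
In \emph{STOC}, 2023.

\bibitem{GKS93}
S.~A. Goldman, M.~J. Kearns, and R.~E. Schapire.
Exact identification of read-once formulas using fixed points of
amplification functions. \emph{SIAM Journal on Computing}, 22(4), 1993.

\bibitem{HGM94}
T.~R. Hancock, M.~Golea, and M.~Marchand.
Learning nonoverlapping perceptron networks from examples and membership
queries. \emph{Machine Learning}, 16, 1994.

\bibitem{HLW06}
S.~Hoory, N.~Linial, and A.~Wigderson. Expander graphs and their applications.
\emph{Bulletin of the AMS}, 43, 2006.

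\bibitem{Is58}
J.~R. Isbell. A class of simple games.
\emph{Duke Mathematical Journal}, 25, 1958.

\bibitem{L24}
N.~Lynch. Multi-neuron representations of hierarchical concepts in spiking
neural networks. arXiv:2401.04628, 2024.

\bibitem{LM21}
N.~Lynch and F.~Mallmann-Trenn. Learning hierarchically-structured concepts.
\emph{Neural Networks}, 143:798--817, 2021.

\bibitem{LM23}
N.~Lynch and F.~Mallmann-Trenn. Learning hierarchically-structured concepts
II: Overlapping concepts, and networks with feedback. arXiv:2304.09540, 2023.

\end{thebibliography}

\appendix

\section{Example: Three Concepts With a Common Child}
\label{app:example}

We illustrate Section~\ref{sec:minimal} with $k=3$, $a=\bar a=2$, $m=1$ and
$L=2$. Let $c^*$ have children $u_1,u_2,u_3$, where
$\ch(u_i)=\{x_i,y_i,z\}$.

Suppose that the first minimal set found is $T=\{x_1,x_2,z\}$. Then
$O=\{u_1,u_2\}$, the concept $u_3$ is primed, and $x_3$ and $y_3$ are spurious.
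We have $\Sub(x_1)=\{y_1,x_3,y_3\}$, which has odd size, and
$\Sub(z)=\emptyset$, which has even size. Lemma~\ref{lem:mod} shows that $z$ is
shared, and it is marked.

A later minimal set avoids $z$; say it is $T=\{x_1,y_1,x_2,y_2\}$. Now $z$ is
the only substitute for each element. It can replace $x_1$ together with $x_2$
or $y_2$, but it cannot replace $x_1$ together with $y_1$. So
$D(x_1,z)=\{x_1,y_1\}$, and likewise $D(y_1,z)=\{x_1,y_1\}$. Thus $z$ passes for
$x_1$, and Lemma~\ref{lem:pass} yields the set of children $\{x_1,y_1,z\}$.

\end{document}
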